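# Invertibility of Proximal-Parameter Models Without Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the scalar proximal-parameter (ProPar) filter needs neither a concave log density nor a contraction condition. Consider a correctly specified, mean-reverting model with a bounded score, whose update can move in both directions. At every learning rate, the filtering error after $n$ observations is at most $Cn^2$ times the ratio of the predicted to the updated likelihood, and this ratio decays exponentially. The model has a unique stationary solution. Invertibility persists under misspecification for stationary ergodic data with nondegenerate noise, and maximum likelihood is strongly consistent without invertibility constraints. The update may be discontinuous throughout. With two parameters, volumes still contract, but invertibility can fail under correct specification.

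**Keywords:** Implicit score-driven filters, Invertibility, Likelihood concordance, Maximum likelihood, Time reversal.

## 1 Introduction

An observation-driven filter is useful only if it forgets its initial value. This property, invertibility, is usually proved by showing that the filter is a contraction, surely or on average. The resulting restrictions can exclude the parameter values that fit the data, and they often depend on the unknown data-generating process (Blasques et al., 2018). Some restriction is generally needed, since even correctly specified models can be non-invertible (Sorokin, 2011).

Lange, van Os and van Dijk (2022) remove the restriction on the learning rate for concave log densities. Their ProPar update maximizes the log density of the latest observation minus a quadratic penalty. However, concavity excludes the Student's $t$ location model and every other location model whose score redescends. In a later version of their paper, the filter performs well empirically even when the penalized objective is not concave (Lange et al., 2026, Remark 1). The update can then jump, so no argument based on Lipschitz constants applies.

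We show that, for a scalar parameter, concavity can be replaced by two properties that the update has automatically. It preserves the order of predictions, and it never lowers the likelihood of the current observation. Lange et al. (2022) call the second property *likelihood concordance* and treat it as a minimal optimality requirement. Here it becomes a source of stability. Our results hold at every learning rate.

1. **The filter forgets at least as fast as it gains likelihood** (Theorem 1). For a correctly specified scalar model with bounded score, a wrongly initialized path satisfies
$$
|\tilde\theta_{n|n-1}-\theta_{n|n-1}|\;\le\; Cn^2\prod_{t=0}^{n-1}\frac{p(y_t|\theta_{t|t-1})}{p(y_t|\theta_{t|t})},
$$
with $C$ almost surely finite. The product decays exponentially, and the model has exactly one stationary solution.

2. **Invertibility survives misspecification** (Theorem 2). Apart from a logarithmic moment, it suffices that the data are stationary and ergodic and that no value of an observation is ruled out by the other observations. This also covers several parameters that are complements.

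3. **Maximum likelihood needs no invertibility constraint** (Theorem 3). The estimator is strongly consistent on any compact set of static parameters, although the sample likelihood may be discontinuous.

Section 2 sets out the framework, Section 3 contains the stability theory, and Section 4 treats estimation. Section 5 shows where invertibility fails, and Section 6 concludes. All proofs are in the Appendix.

### 1.1 Related literature

This paper draws on two literatures. The first concerns invertibility of observation-driven models, including the score-driven models of Creal et al. (2013) and Harvey (2013). Bougerol (1993), Straumann and Mikosch (2006) and Blasques et al. (2022) use contraction on average. Wintenberger (2013) and Blasques et al. (2018) impose a sample version of that condition during estimation. For non-concave ProPar filters, the closest result is Theorem 1 of Donker van Heel et al. (2026). It holds for every data sequence and in every dimension, but the admissible learning rate vanishes as persistence approaches one. By Proposition 4 below, no result valid for every data sequence can avoid a restriction.

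The second concerns monotone random maps. Dubins and Freedman (1966) introduced the splitting condition for independent maps, and Matias and Silva (2020) derive exponential synchronization from it. Foss et al. (2018) treat regenerative inputs, and Foss and Scheutzow (2024, Section 8) raise the stationary ergodic case. Our auxiliary Lemma 3 adapts the backward argument of Matias and Silva to dependent data. It uses extreme paths as in Loynes (1962) and the finite-energy condition of Newman and Schulman (1981).

Entropy bounds on Lyapunov exponents appear in Ledrappier (1986) and Malicet (2017), and comparing forward with reversed likelihoods is familiar from Crooks (1999). To our knowledge, the inequality in Lemma 2 and its consequence, that likelihood concordance forces invertibility, are new.

## 2 Proximal-parameter framework

### 2.1 Prediction-update recursion

Observations $y_t$ take values in a Borel subset of a Euclidean space, equipped with a $\sigma$-finite measure $\nu$. They may be discrete or continuous. The postulated $\nu$-density $p(y|\theta)$, $\theta\in\mathbb R^K$, is positive and jointly measurable. We write $\ell=\log p$ and denote the score by $\nabla(y|\theta)$.

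Let $H=P^{-1}$ be the learning-rate matrix. Without concavity, the update is a set:
$$
U_y(x):=\operatorname*{argmax}_{u\in\mathbb R^K}\Big\{\ell(y|u)-\tfrac12(u-x)'P(u-x)\Big\}.
$$
Abbreviate the prediction $\theta_{t|t-1}$ to $\theta_t$ and the update $\theta_{t|t}$ to $u_t$. A *path* is any sequence satisfying
$$
u_t\in U_{y_t}(\theta_t),\qquad \theta_{t+1}=\omega+\Phi u_t. \tag{1}
$$

Unless stated otherwise, $H$ is diagonal with positive entries, the largest being $\eta$. The matrix $\Phi$ has nonnegative entries and row sums in $(0,1)$, the largest being $\phi$. For $K=1$, this means only that $\eta>0$ and $0<\phi<1$. Put $\mu=(I_K-\Phi)^{-1}\omega$. We use the maximum norm $\|\cdot\|$ and the componentwise order, and write $x\ll\tilde x$ when all inequalities are strict.

**Assumption 1 (Regularity)** *Each $\ell(y|\cdot)$ is continuously differentiable. There is a finite measurable $B\ge0$ with $\operatorname{sign}(\theta_i)\nabla_i(y|\theta)\le B(y)$ for all $y$, $\theta$ and coordinates $i$.*

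**Assumption 2 (Two-sided response)** *For every $x$, both of the following sets have positive $\nu$-measure:*
$$
A^+(x)=\{y: u\gg x\text{ for all }u\in U_y(x)\},\qquad A^-(x)=\{y: u\ll x\text{ for all }u\in U_y(x)\}.
$$

**Assumption 3 (Complementarity)** *The score component $\nabla_i(y|\theta)$ is nondecreasing in every coordinate $j\ne i$ of $\theta$.*

Assumption 1 holds for every bounded continuous score, and for every differentiable concave scalar log density. Assumption 3 is void when $K=1$. Assumption 2 says that the data can move the parameter either way. It excludes degenerate cases such as $p(y|\theta)=p(y|-\theta)$, where with $\omega=0$ the mirror image of a path is again a path. It is easy to check.

**Proposition 1 (Conditions for two-sided response)** *Let $K=1$ and let Assumption 1 hold. Then Assumption 2 holds for every $\eta>0$ in either of the following cases.*

*(a) Each $\ell(y|\cdot)$ is quasi-concave, and at each $\theta$ the score takes both signs with positive measure. The latter holds if the score has mean zero and is not degenerate.*

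*(b) The density is $p(y|\theta)=e^{-\rho(y-\theta)}$ on the real line, with $\rho(r)\to\infty$ as $|r|\to\infty$. It may have any number of modes.*

### 2.2 Two properties that do not require concavity

The first property is likelihood concordance. Comparing the objective at $u_t$ and at $\theta_t$ shows that the *likelihood gain* satisfies
$$
g_t:=\ell(y_t|u_t)-\ell(y_t|\theta_t)\;\ge\;\tfrac12(u_t-\theta_t)'P(u_t-\theta_t)\;\ge\;0. \tag{2}
$$
We write $G_n=g_0+\dots+g_{n-1}$. The second property is an instance of monotone comparative statics (Topkis, 1978).

**Lemma 1 (Order preservation)** *Let Assumptions 1 and 3 hold. Then $U_y$ has a closed graph, and $\|u\|\le\|x\|+\eta B(y)$ for all $u\in U_y(x)$. Each $U_y(x)$ has a least element $U_y^-(x)$ and a greatest element $U_y^+(x)$. Both are nondecreasing in $x$, and*
$$
x\ll\tilde x\quad\Longrightarrow\quad U_y^+(x)\ll U_y^-(\tilde x). \tag{3}
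$$

A *lower path* always selects $U^-$, and an *upper path* always selects $U^+$. Any path that starts between them stays between them. The explicit score-driven update $x+H\nabla(y|x)$ generally loses both properties when the learning rate is large.

### 2.3 Example: Student's $t$ location

**Example 1 (Robust location)** *Let $p(\cdot|\theta)$ be the Student's $t$ density with location $\theta$, scale $\sigma$ and $\xi>0$ degrees of freedom.*

The score is bounded, and Assumptions 1 to 3 hold. The largest value of $\partial^2\ell/\partial\theta^2$ is $\alpha=(\xi+1)/(8\xi\sigma^2)$. The condition of Donker van Heel et al. (2026, Theorem 1) becomes $\eta\alpha<1-\phi$. For $\xi=3$, $\sigma=1$ and $\phi=0.99$, it requires $\eta<0.06$. The update is discontinuous for $\eta>6$. Our results cover every $\eta>0$.

Assumptions 1 to 3 also hold for a product of $K$ such densities, in which case $\Phi$ may contain nonnegative spillovers.

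## 3 Theory

**Definition 1 (Invertibility)** *The filter is invertible if there is a $\gamma>0$ such that, with probability one, $e^{\gamma n}\|\theta_n-\tilde\theta_n\|\to0$ uniformly over pairs of paths started in any bounded set.*

### 3.1 Stability under correct specification

In this subsection $K=1$, and we consider densities that are robust in the following sense.

**Assumption 4 (Bounded score)** *There is an $L>0$ with $\|\nabla(y|\theta)\|\le L$ for all $y$ and $\theta$.*

We then take $B=L$. Since $|u_t-\theta_t|\le\eta L$, no path leaves the interval $I=[\mu-r,\mu+r]$ when $r\ge\phi\eta L/(1-\phi)$. Given $[a_0,b_0]\subseteq I$, let $a_t$ be the lower path from $a_0$ and $b_t$ the upper path from $b_0$. Define
$$
D_t=b_t-a_t,\qquad \underline p_t=\min\big\{p(y_t|v): U^-_{y_t}(a_t)\le v\le U^+_{y_t}(b_t)\big\}.
$$
Thus $D_t$ measures the remaining effect of the initialization, and $\underline p_t$ bounds the updated likelihood from below.

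**Lemma 2 (Time-reversal inequality)** *Let $K=1$ and let Assumptions 1 and 4 hold. Let $[a_0,b_0]\subseteq I$ be random with law $\Pi$, and suppose that $\Pi(a_0\le x\le b_0)\le\varepsilon$ for all $x$. Then, for every $n\ge0$,*
$$
\iint D_n\prod_{t=0}^{n-1}\underline p_t\;d\nu^n\,d\Pi\;\le\;\varepsilon|I|. \tag{4}
$$

The product $\prod_t p(y_t|u_t)$ is not a density, because $u_t$ has been fitted to $y_t$. Suppose, however, that we fix the terminal prediction and run the filter backward. Then $u_t$ depends only on later observations, and the product does integrate to one. When the penalized objective is strictly concave, this backward recursion is an explicit score-driven filter with learning rate $-\eta$.

Inequality (4) therefore limits how well the updates can fit the data while the terminal prediction still varies with the initial value. Concordance makes the updates fit better than the true model does, so $D_n$ must be small.

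To state the result, fix a measurable rule for breaking ties in (1). The *ProPar model* draws $y_t$ from $p(\cdot|\theta_t)$, conditionally on the past, and then applies (1). We also need the following property of a data-generating process.

**Assumption 5 (Noisy data)** *The sequence $(y_t)_{t\in\mathbb Z}$ is stationary and ergodic, with $\mathbb E\log^+B(y_0)<\infty$. If $\nu(A)>0$ and $F$ is an event of positive probability determined by $(y_t)_{t\neq0}$, then $\Pr(F\cap\{y_0\in A\})>0$.*

**Theorem 1 (Likelihood gains bound the filtering error)** *Let $K=1$ and let Assumptions 1, 2 and 4 hold, with any $\omega\in\mathbb R$, $\phi\in(0,1)$ and $\eta>0$.*

*(a) Let $(\theta_t,y_t)$ follow the ProPar model from any initial value. For every bounded set there is an almost surely finite $C$ such that all paths $\tilde\theta_t$ started in that set satisfy*
$$
|\tilde\theta_n-\theta_n|\le Cn^2e^{-G_n},\qquad n\ge1. \tag{5}
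$$
*Moreover, $\liminf G_n/n$ is almost surely bounded below by a positive constant. Hence the filter is invertible.*

*(b) The model has a stationary solution, which is unique in law and ergodic. Its observations satisfy Assumption 5. Under this solution, almost surely,*
$$
\limsup_{n\to\infty}\frac1n\log|\tilde\theta_n-\theta_n|\;\le\;-\mathbb E g_0\;<\;0. \tag{6}
$$

The rate in (6) involves no curvature bound. It is the difference between the average updated and the average predicted log likelihood.

The coefficient of $\mathbb Eg_0$ cannot be improved. In the logistic location model, the mean value theorem gives the exact rate $-\log\phi+\mathbb E\log(1+\eta\rho''(y_0-u_0))$. As $\eta\to0$ with $1-\phi=o(\eta)$, both this rate and $\mathbb Eg_0$ are asymptotic to $\eta$ times the Fisher information.

### 3.2 Stability under misspecification

Assumption 5 requires no mixing rate, and for a bounded score it requires no moments. It holds for every state-space process with a stationary ergodic state and conditionally independent observations with positive $\nu$-densities. The state may have long memory, regimes or heavy tails. By Theorem 1(b), the assumption also holds for data from any stationary model covered by that theorem.

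**Theorem 2 (Invertibility for noisy data)** *Let $K\ge1$ and let Assumptions 1, 2, 3 and 5 hold. Then the filter is invertible. There is an almost surely unique stationary path $(\theta_t^\star)$. It is ergodic, and $\theta^\star_t$ is a function of $(y_s)_{s<t}$.*

The bound (5) carries over, with a correction for misspecification.

**Corollary 1 (Error bound under misspecification)** *In Theorem 2, suppose also that $K=1$, that Assumption 4 holds, and that $(y_0,\dots,y_{n-1})$ has a $\nu^n$-density $p_0^{(n)}$ for each $n$. Then any two paths satisfy, with $C$ almost surely finite,*
$$
|\tilde\theta_n-\theta_n|\le Cn^2e^{-G_n}\,\frac{p_0^{(n)}(y_0,\dots,y_{n-1})}{\prod_{t<n}p(y_t|\theta_t)},\qquad n\ge1.
$$

Whenever the last ratio grows at the Kullback-Leibler divergence rate, the forgetting rate is at least the mean gain minus that divergence.

## 4 Estimation

Let the density depend on a shape parameter $\psi$, and let $\lambda=(\omega,\Phi,H,\psi)$ range over a compact set $\Lambda$, with $\Phi$ and $H$ as in Section 2.1. For each $\lambda$, choose any path $\theta_t(\lambda)$ started in a fixed bounded set. Define
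$$
\mathcal L_T(\lambda)=\frac1T\sum_{t=0}^{T-1}\ell(y_t|\theta_t(\lambda),\psi),\qquad \mathcal L(\lambda)=\mathbb E\,\ell(y_0|\theta_0^\star(\lambda),\psi).
$$
Because $\mathcal L_T$ may be discontinuous, we allow any estimator with $\mathcal L_T(\hat\lambda_T)\ge\sup_\Lambda\mathcal L_T-o(1)$ almost surely.

**Assumption 6 (Continuity and moments)** *The function $\ell(y|\theta,\psi)$ is continuous in $(\theta,\psi)$, and $\mathbb E\sup_{\theta,\psi}\ell^+(y_0|\theta,\psi)<\infty$. For each $\lambda$,*
$$
\mathbb E\log^+\sup_{\|\theta-\theta_0^\star(\lambda)\|\le1}\|\nabla(y_0|\theta,\psi)\|<\infty .
$$

Both moment conditions are automatic when the density and the score are bounded.

**Theorem 3 (Consistency without invertibility constraints)** *Let Assumptions 1 to 3 hold at every $\lambda\in\Lambda$ with a common $B$, and let Assumptions 5 and 6 hold. Then $\mathcal L$ attains its maximum, and the distance from $\hat\lambda_T$ to the set of maximizers tends to zero almost surely. If the maximizer $\lambda^\star$ is unique, then also*
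$$
\frac1T\sum_{t<T}\min\big\{1,\|\theta_t(\hat\lambda_T)-\theta^\star_t(\lambda^\star)\|\big\}\to0\quad\text{almost surely}. \tag{7}
$$

Under correct specification, Theorem 1(b) supplies Assumption 5. It thus gives invertibility at every candidate parameter, including the false ones.

**Corollary 2 (Correct specification)** *Let $K=1$, and let Assumptions 1, 2, 4 and 6 hold on $\Lambda$ with a common $L$. Let the data be the stationary solution at $\lambda_0\in\Lambda$, with $\mathcal L(\lambda_0)$ finite. Then Theorem 3 applies, and the maximizers are exactly the parameters that reproduce the true predictive density almost surely. In a location family whose density determines $(\theta,\psi)$, we have $\hat\lambda_T\to\lambda_0$ almost surely.*

In Example 1, all five parameters $(\omega,\phi,\eta,\sigma,\xi)$ are therefore consistently estimated on any compact subset of $\mathbb R\times(0,1)\times(0,\infty)^3$ that contains the truth.

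## 5 Illustrations of the limits

### 5.1 Several time-varying parameters

Without complementarity, the time-reversal argument controls volume.

**Proposition 2 (Volume contraction)** *Let $K$ be arbitrary, $H$ any positive-definite matrix, and $\Phi$ any invertible matrix with spectral radius below one. Let the score be bounded and continuously differentiable, with $P-\partial^2\ell/\partial\theta\partial\theta'$ positive definite. For Lebesgue-almost every initial value of the ProPar model, almost surely,*
$$
|\det(\partial\theta_n/\partial\theta_0')|\le Cn^2e^{-G_n},\qquad n\ge1,
$$
*where $C$ is finite and the derivative holds the data fixed.*

Shrinking volumes need not imply shrinking distances. Theorem 1 fails already for a regression with two time-varying slopes.

**Proposition 3 (Failure in two dimensions)** *There is a correctly specified ProPar regression with $K=2$, bounded i.i.d. regressors, symmetric unimodal errors, $H=\eta I_2$ and $\Phi=\phi I_2$, $0<\phi<1$, with the following properties. Assumptions 1, 2 and 4 hold, and the penalized objective is strictly concave. Nevertheless, $\Pr(\tilde\theta_n-\theta_n\to0)=0$ whenever $\tilde\theta_0\neq\theta_0$.*

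Le Jan (1985) found a related instability for isotropic Brownian flows of gradient type in high dimensions.

### 5.2 Data with little noise

The support condition in Assumption 5 cannot be dropped, even for independent data.

**Proposition 4 (Two traps)** *In Example 1, fix $\eta>0$ and $\omega=0$. For every $\phi$ close enough to one, there is an interval of length one such that the filter is not invertible for any data confined to that interval.*

One path follows the observations, while another treats all of them as outliers.

## 6 Conclusion

For the scalar ProPar models studied here, stationarity, invertibility and consistent estimation require no restriction on curvature or on the learning rate. Order preservation and likelihood concordance take their place, and the likelihood gain bounds the speed of forgetting from below.

These are almost-sure results for mean-reverting filters with a constant learning rate. They complement the existing guarantees that hold for every data sequence. We have not derived the limiting distribution of the estimator, which may be nonstandard when the update jumps.

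# Appendix

## A Proofs

### A.1 Lemma 1: Order preservation

Integrating the score along a ray gives $\ell(y|u)\le\ell(y|0)+B(y)\sum_i|u_i|$. Hence $U_y(x)$ is nonempty and compact. The graph is closed because the inequalities that define a maximizer pass to the limit. The first-order condition
$$
x=u-H\nabla(y|u) \tag{A.1}
$$
and Assumption 1 give $|u_i|\le|x_i|+\eta B(y)$.

Up to a constant, the objective is $F_x(u)=\ell(y|u)-\frac12u'Pu+u'Px$. Let $x\le\tilde x$, $u\in U_y(x)$ and $\tilde u\in U_y(\tilde x)$. Since $\ell(y|\cdot)$ is supermodular by Assumption 3 and $P$ is diagonal,
$$
0\ge F_x(u\wedge\tilde u)-F_x(u)+F_{\tilde x}(u\vee\tilde u)-F_{\tilde x}(\tilde u)\ge\big((u-\tilde u)^+\big)'P(\tilde x-x)\ge0 .
$$
Thus $u\wedge\tilde u\in U_y(x)$ and $u\vee\tilde u\in U_y(\tilde x)$. So $U_y(x)$ is a compact lattice, and its least and greatest elements are nondecreasing in $x$. They are jointly measurable by the measurable maximum theorem.

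If $x\ll\tilde x$, the display forces $u\le\tilde u$. If $u_i=\tilde u_i$ for some $i$, Assumption 3 gives $\nabla_i(y|u)\le\nabla_i(y|\tilde u)$. Then (A.1) gives $x_i\ge\tilde x_i$, a contradiction. This proves (3). ∎

The prediction step preserves both $\le$ and $\ll$, because $\Phi$ is nonnegative and has no zero row.

### A.2 Proposition 1: Conditions for two-sided response

(a) Suppose $\nabla(y|x)>0$. Quasi-concavity gives $\ell(y|u)\le\ell(y|x)$ for $u<x$, so no such $u$ is a maximizer. By (A.1), neither is $x$. Hence $y\in A^+(x)$. The other sign is symmetric.

(b) The function $m(e)=\min_r\{\rho(r)+(e-r)^2/(2\eta)\}$ is locally Lipschitz and tends to infinity as $|e|\to\infty$. Its derivative therefore takes each sign on a set of positive Lebesgue measure. Where $m$ is differentiable, every minimizer $r$ satisfies $e-r=\eta m'(e)$, since the corresponding quadratic touches $m$ from above. With $e=y-x$ and $r=y-u$, this reads $u-x=\eta m'(y-x)$. ∎

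### A.3 Lemma 2: Time-reversal inequality

Let $c(y,v)=\sup\{x:U_y^-(x)\le v\}$, which is finite and measurable. We have
$$
U^-_y(a)\le v\le U_y^+(b)\quad\Longrightarrow\quad a\le c(y,v)\le b. \tag{A.2}
$$
The lower bound is immediate. The upper bound holds because (3) gives $U_y^-(x)>v$ for $x>b$.

Fix $z\in I$, and define backward in time
$$
z_n=z,\qquad v_t=(z_{t+1}-\omega)/\phi,\qquad z_t=c(y_t,v_t).
$$
These quantities do not depend on $(a_0,b_0)$, and $v_t$ depends only on $z$ and $y_{t+1},\dots,y_{n-1}$.

If $z_{t+1}\in[a_{t+1},b_{t+1}]$, then $U^-_{y_t}(a_t)\le v_t\le U^+_{y_t}(b_t)$. This gives $\underline p_t\le p(y_t|v_t)$ and, by (A.2), $z_t\in[a_t,b_t]$. By induction,
$$
1\{a_n\le z\le b_n\}\prod_{t<n}\underline p_t\;\le\;1\{a_0\le z_0\le b_0\}\prod_{t<n}p(y_t|v_t).
$$
Integrating over $\Pi$ bounds the indicator on the right by $\varepsilon$. The remaining product integrates to one over $y_0,y_1,\dots,y_{n-1}$, taken in that order. Integration over $z\in I$ gives (4). ∎

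### A.4 An auxiliary splitting lemma

**Lemma 3 (Splitting)** *Let Assumptions 1, 2, 3 and 5 hold, and fix $r_*\ge1$. There are an integer $m$ and stationary sequences $R_t\ge r_*$ and $q_t\in[0,1]$, obtained by shifting fixed functions of the data, with $\mathbb Eq_0>0$ and the following properties.*

*(a) $R_t$ depends only on $(y_s)_{s<t}$, and $t^{-1}\log R_t\to0$ almost surely as $t\to\infty$. For $s\le t$, every path satisfies $\|\theta_t\|\le\phi^{t-s}\|\theta_s\|+R_t-r_*$.*

*(b) Let $a^s_t$ and $b_t^s$ be the lower and upper paths started at time $s$ from $-R_s\mathbf 1$ and $R_s\mathbf 1$. The boxes $[a_t^s,b_t^s]$ lie in $[-R_t,R_t]^K$ and shrink as $s$ decreases.*

*(c) Put $Q_{s,t}=m^{-1}\sum_{j=s+m}^tq_j$. For every coordinate $i$ and every $z\in\mathbb R$,*
$$
\mathbb E\big[1\{a^s_{t,i}\le z\le b^s_{t,i}\}\,e^{Q_{s,t}}\big]\le1. \tag{A.3}
$$

*Proof. Step 1: blocks of observations that push all paths up or down.* Choose $M_0$ with $\nu(B\le M_0)>0$, and set $r_0=1+(\|\omega\|+\eta M_0)/(1-\phi)$. Let $x_0=-r_0\mathbf 1$ and $x_{j+1}=\omega+\Phi x_j$, so that $x_j\to\mu$. If $\theta_j\ge x_j$ and $y_j\in A^+(x_j)$, then $\theta_{j+1}\ge x_{j+1}$.

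For $y\in A^+(\mu)$, all limit points of the bounded sequence $U_y^-(x_j)$ belong to $U_y(\mu)$. Hence the increasing sets
$$
A_k=\{y:U_y^-(x_j)\ge\mu+\mathbf 1/k\text{ for all }j\ge k\}
$$
cover $A^+(\mu)$, and $\nu(A_k)>0$ for large $k$. A block in $A^+(x_0)\times\dots\times A^+(x_{k-1})\times A_k$ sends every path with $\|\theta_0\|\le r_0$ to a point at or above $c^+:=\mu+\Phi\mathbf 1/k$. For the same large $k$, the symmetric construction sends these paths at or below $c^-:=\mu-\Phi\mathbf 1/k\ll c^+$. Choose $M\ge M_0$ so large that each factor of both products keeps positive measure when intersected with $\{B\le M\}$, and take these intersections.

*Step 2: the radius.* Define
$$
B_t=\max\{B(y_t),M\},\qquad R_t=r_*+\sum_{j\ge1}\phi^{j-1}(\|\omega\|+\eta B_{t-j}).
$$
The logarithmic moment and the Borel-Cantelli lemma give $|t|^{-1}\log^+B_t\to0$. So $R_t$ is finite and grows subexponentially. Parts (a) and (b) now follow from Lemma 1 and the inequalities
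$$
\|\theta_{t+1}\|\le\phi\|\theta_t\|+\|\omega\|+\eta B_t,\qquad \phi R_t+\|\omega\|+\eta B_t\le R_{t+1}.
$$

Choose $r_1$ with $\Pr(R_0\le r_1)>0$. Prefix both products from Step 1 with $n$ factors $\{B\le M_0\}$, where $\phi^nr_1\le1$. This gives product sets $W^+$ and $W^-$ of a common length $m$, on whose factors $B\le M$. They send every path with $\|\theta_0\|\le r_1$ at or above $c^+$ and at or below $c^-$, respectively.

*Step 3: both blocks remain possible given the future.* Let $\mathcal G_s$ be generated by $(y_j)_{j\ge s}$ and $(B_j)_{j\in\mathbb Z}$. Every $R_j$ is $\mathcal G_s$-measurable. Define
$$
C_s^\pm=\{R_{s-m}\le r_1,\ (y_{s-m},\dots,y_{s-1})\in W^\pm\},\qquad q_s=\min_\pm\Pr(C_s^\pm|\mathcal G_s).
$$
Let $\mathcal O$ be generated by the observations outside the block $(y_{-m},\dots,y_{-1})$. Applying Assumption 5 at each of the $m$ dates shows that every non-null event in $\mathcal O$ has a non-null intersection with $\{(y_{-m},\dots,y_{-1})\in W^\pm\}$. In particular, $\Pr(C_0^+)>0$.

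On $S=\{B_{-m}=\dots=B_{-1}=M\}$, every event in $\mathcal G_0$ agrees with an event in $\mathcal O$. We can therefore write
$$
S\cap\{R_{-m}\le r_1\}\cap\{\Pr(C_0^+|\mathcal G_0)=0\}=S\cap N,
$$
with $N\in\mathcal O$ and $N\subseteq\{R_{-m}\le r_1\}$. The left side has a null intersection with $C_0^+$. That intersection equals $N\cap\{(y_{-m},\dots,y_{-1})\in W^+\}$, so $N$ is null. The same argument applies to $C_0^-$. Hence $q_0>0$ almost surely on $S\cap\{R_{-m}\le r_1\}$. This event contains $C_0^+$, so $\mathbb Eq_0>0$.

*Step 4: the inequality.* Fix $t$, $i$ and $z$. For $j\le t$, let $E_j=\{a^j_{t,i}\le z\le b^j_{t,i}\}$. These events belong to $\mathcal G_j$ and shrink as $j$ decreases.

Start a lower path from $c^+$ and an upper path from $c^-$ at time $j$. Their $i$th coordinates at time $t$, say $w^+$ and $w^-$, are $\mathcal G_j$-measurable, and $w^-<w^+$ by (3). If $z<w^+$, then $C_j^+$ excludes $E_{j-m}$. Otherwise $z>w^-$, and $C_j^-$ excludes $E_{j-m}$. Therefore
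$$
\Pr(E_{j-m}|\mathcal G_j)\le(1-q_j)1_{E_j}\le e^{-q_j}1_{E_j}.
$$
Successive conditioning gives $\mathbb E[1_{E_s}\exp\sum_jq_j]\le1$ when $j$ runs over any one residue class modulo $m$ in $[s+m,t]$. Averaging over the $m$ classes and using convexity of the exponential proves (A.3). ∎

### A.5 Theorem 1: Likelihood gains bound the filtering error

Choose $I=[\mu-r,\mu+r]$ large enough to contain all initial values considered. Let $\mathbb P_x$ be the law of $(y_t)_{t\ge0}$ under the model started at $x\in I$. With $\kappa=e^{-Lr}$,
$$
\kappa\,p(y|\mu)\le p(y|x)\le\kappa^{-1}p(y|\mu),\qquad x\in I. \tag{A.4}
$$

*Step 1: gains accumulate.* Let
$$
\underline g(y,x)=\max_u\{\ell(y|u)-(u-x)^2/(2\eta)\}-\ell(y|x).
$$
This function is nonnegative, continuous in $x$, and positive for $y\in A^+(x)$. Also, $g_t\ge\underline g(y_t,\theta_t)$. By (A.4) and dominated convergence, $\int p(y|x)e^{-\underline g(y,x)}\nu(dy)$ is continuous on $I$. It is below one, so its maximum equals $e^{-4c}$ for some $c>0$. Consequently,
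$$
\mathbb E_xe^{-G_n}\le e^{-4cn},\qquad x\in I. \tag{A.5}
$$
Markov's inequality and the Borel-Cantelli lemma give $\liminf G_n/n\ge4c$.

*Step 2: an interval that rarely covers any given point is likely to collapse.* Let $a_0\le\theta_0\le b_0$ be random points of $I$ with $\sup_z\Pr(a_0\le z\le b_0)\le\varepsilon$. Given these points, let the data have law $\mathbb P_{\theta_0}$.

The interval that defines $\underline p_t$ contains $u_t$ and has length $D_{t+1}/\phi$. Hence
$$
p(y_t|\theta_t)e^{g_t}=p(y_t|u_t)\le\underline p_t\,e^{LD_{t+1}/\phi}. \tag{A.6}
$$
Put $V_n=(L/\phi)\sum_{t=1}^nD_t$. The data have conditional density $\prod_tp(y_t|\theta_t)$, so Lemma 2 yields
$$
\mathbb E\big[D_ne^{G_n-V_n}\big]\le\varepsilon|I|. \tag{A.7}
$$
By the Cauchy-Schwarz inequality, (A.5) and $D_n\le|I|$,
$$
\mathbb E\big[D_ne^{-V_n/2}\big]\le\big(\mathbb E[D_ne^{G_n-V_n}]\big)^{1/2}\big(\mathbb E[D_ne^{-G_n}]\big)^{1/2}\le|I|\sqrt\varepsilon\,e^{-2cn}.
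$$
Let $\delta=2c\phi/L$ and $\tau=\inf\{n\ge0:D_n>\delta\}$. On $\{\tau\ge n\}$ we have $V_n\le2cn+L|I|/\phi$. Therefore
$$
\sum_{n\ge0}\mathbb E[D_n1\{\tau\ge n\}]\le C_1\sqrt\varepsilon,\qquad C_1=\frac{|I|e^{L|I|/(2\phi)}}{1-e^{-c}}.
$$
It follows that $\Pr(\tau<\infty)\le C_1\sqrt\varepsilon/\delta$, and that $\sum_nD_n<\infty$ almost surely on $\{\tau=\infty\}$. Fix $\varepsilon>0$ with $C_1\sqrt\varepsilon/\delta\le1/2$. Then $\Pr(\sum_nD_n<\infty)\ge1/2$.

*Step 3: the whole interval collapses almost surely.* From now on, $[a_0,b_0]=I$. Independent draws from $p(\cdot|\mu)$ satisfy Assumption 5. Apply Lemma 3 to such data, with $I\subseteq[-r_*,r_*]$. For every $h>0$,
$$
\sup_z\Pr(a_k\le z\le b_k)\le e^{-h}+\Pr(Q_{0,k}<h).
$$
Since $Q_{0,k}\to\infty$, we can fix $k$ such that the left side is at most $\varepsilon$.

Let $\mathbb P'_x$ draw the first $k$ observations independently from $p(\cdot|\mu)$ and the later ones from $p(\cdot|\theta_t)$, where $\theta_t$ is the path from $x$. Step 2 applies under $\mathbb P'_x$ from time $k$ onward. By (A.4), $\mathbb P_x\ge\kappa^k\mathbb P_x'$. Thus the event $E=\{\sum_nD_n<\infty\}$ satisfies $\mathbb P_x(E)\ge\kappa^k/2$ for all $x\in I$.

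Restarting the extreme paths from the endpoints of $I$ at time $t$ can only widen the interval. Hence $\mathbb P_x(E|y_0,\dots,y_{t-1})\ge\kappa^k/2$ for every $t$. Lévy's zero-one law gives $\mathbb P_x(E)=1$.

*Step 4: proof of (a).* Apply (A.7) with $\varepsilon=1$. The series $\sum_{n\ge1}n^{-2}D_ne^{G_n-V_n}$ has finite expectation, so its terms are almost surely bounded. By Step 3, $\sup_nV_n<\infty$. Therefore $D_n\le Cn^2e^{-G_n}$. Every path from $I$ lies in $[a_n,b_n]$, which proves (5).

*Step 5: existence of a stationary solution.* Let $\mathcal K$ be the transition kernel of $\theta_t$, and let $\pi_k$ be the average of the laws of $\theta_0,\dots,\theta_{k-1}$ under $\mathbb P_\mu$. Along a subsequence, $\pi_k$ converges weakly to a law $\pi$ on $I$. Moreover, $\pi_k\mathcal K-\pi_k\to0$ in total variation. Since the update may jump, we first show that $\pi$ has no atoms.

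Fix $z$ and put $v=(z-\omega)/\phi$. For $h\ge0$, let $F_h(y)$ be the compact set of $x\in I$ for which $U_y(x)$ meets $[v-h,v+h]$. For $h>0$, the portmanteau theorem and the reverse Fatou lemma, with domination from (A.4), give
$$
\pi(\{z\})\le\liminf_k\,(\pi_k\mathcal K)\big((z-\phi h,z+\phi h)\big)\le\int\!\!\int_{F_h(y)}p(y|x)\,\pi(dx)\,\nu(dy).
$$
Let $h\downarrow0$. By (A.1), $F_0(y)$ contains at most one point $x$. By (2), this point satisfies $p(y|x)\le p(y|v)$, strictly unless $x=v$. The case $x=v$ is impossible for $y\in A^+(v)$. If the largest atom of $\pi$ had mass $\beta>0$, we would obtain $\pi(\{z\})<\beta$ for every $z$, a contradiction.

For each $y$, the selected update is monotone, and hence continuous outside a countable set. That set is $\pi$-null. By (A.4) and dominated convergence in $y$, it follows that $\pi_k\mathcal K\to\pi\mathcal K$ weakly. Thus $\pi\mathcal K=\pi$.

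*Step 6: uniqueness, ergodicity and noise.* Related comparisons of the laws for different initial values appear in Douc et al. (2013). Let $Z=\exp(-L\sum_{t\ge0}D_t)$. By Step 3, $Z>0$ almost surely under every $\mathbb P_x$. On each finite horizon, the likelihood ratio of $\mathbb P_x$ to $\mathbb P_{\tilde x}$ is at least $Z$. By the monotone class theorem,
$$
\mathbb P_x(A)\ge\mathbb E_{\tilde x}[Z1_A]\qquad\text{for all events }A\text{ and all }x,\tilde x\in I. \tag{A.8}
$$
In particular, the laws $\mathbb P_x$ are mutually equivalent.

Let $A$ be shift-invariant and put $f(x)=\mathbb P_x(A)$. Applying (A.8) to $A$ and its complement gives $\sup f-\inf f\le1-\mathbb E_\mu Z<1$. By Lévy's law, $f(\theta_t)\to1_A$ under every $\mathbb P_x$. So $\sup f=1$ unless $f\equiv0$, and $\inf f=0$ unless $f\equiv1$. Hence $f\equiv0$ or $f\equiv1$.

Every stationary solution lives in $I$, because $|\theta_{t+1}-\mu|\le\phi|\theta_t-\mu|+\phi\eta L$. Its observations therefore have a law that is a mixture of the $\mathbb P_x$. All such stationary laws are ergodic and agree on invariant events, so they coincide.

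Given $\theta_0$ and the past, $(y_0,(y_t)_{t\ge1})$ has law $p(y_0|\theta_0)\nu(dy_0)\,\mathbb P_{\theta_1}$. This law is equivalent to $\nu\otimes\mathbb P_\mu$. The joint law of past, present and future observations is thus equivalent to a product measure with middle factor $\nu$, which proves Assumption 5.

Theorem 2, whose proof does not use Theorem 1, now shows that $\theta_t$ is a fixed function of the past observations. The joint stationary law is therefore unique and ergodic. Finally, (6) follows from (5), Step 1 and the ergodic theorem, since $0\le g_t\le\eta L^2$. ∎

### A.6 Theorem 2 and Corollary 1: Invertibility for noisy data

Apply Lemma 3 with $r_*=1$, and integrate (A.3) against $dz/(1+z^2)$. This gives $\mathbb EX_{s,t}\le4$, where
$$
X_{s,t}=\frac{(b^s_{t,i}-a^s_{t,i})\,e^{Q_{s,t}}}{1+R_t^2}.
$$
For fixed $s$, the series $\sum_{t>s}(t-s)^{-2}X_{s,t}$ is almost surely finite. The ergodic theorem and Lemma 3(a) then yield
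$$
\limsup_{t\to\infty}t^{-1}\log\|b_t^s-a_t^s\|\le-\mathbb Eq_0/m<0.
$$
By Lemma 3(a), all paths from a given bounded set lie in $[-R_s,R_s]^K$ at a common time $s$. They remain in $[a_t^s,b_t^s]$ afterward, which proves invertibility.

For fixed $t$, Fatou's lemma gives $\liminf_{s\to-\infty}X_{s,t}<\infty$, while $Q_{s,t}\to\infty$. The nested boxes $[a^s_t,b_t^s]$ therefore shrink to a point $\theta_t^\star$, which is a fixed function of the observations before $t$. The sequence $(\theta_t^\star)$ is stationary and ergodic, and it is a path because $U_y$ has a closed graph.

Consider any path indexed by $s\le t$ such that
$$
\liminf_{s\to-\infty}\phi^{t-s}\|\theta_s\|=0. \tag{A.9}
$$
Lemma 3(a) gives $\|\theta_s\|\le R_s$ for every $s$, so $\theta_t=\theta_t^\star$. Every stationary path satisfies (A.9) almost surely, which proves uniqueness.

For Corollary 1, start the extreme paths from the endpoints of $I$. Lemma 2 gives $\mathbb E[D_n\prod_{t<n}\underline p_t/p_0^{(n)}]\le|I|$. As in Step 4 above, the variable inside this expectation is almost surely $O(n^2)$. Theorem 2 gives $\sum_nD_n<\infty$, and (A.6) completes the proof. ∎

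### A.7 Theorem 3 and Corollary 2: Consistency

We follow Wald (1949), with uniqueness of the stationary path in place of uniform contraction. Let $\bar\phi<1$, $\bar\omega$ and $\bar\eta$ be the maxima of $\phi$, $\|\omega\|$ and $\eta$ on $\Lambda$. Put
$$
\bar R_t=1+\sum_{j\ge1}\bar\phi^{\,j-1}\big(\bar\omega+\bar\eta B(y_{t-j})\big).
$$
Then $\|\theta^\star_t(\lambda)\|\le\bar R_t$. Also, $\|\theta_t(\lambda)\|\le\bar R_t$ for all $\lambda$ once $t$ is large.

Fix $\lambda$, and let $N_k$ be its closed neighborhood of radius $1/k$ in $\Lambda$. Let $S_t(k)$ consist of the pairs $(\theta_t,\tilde\lambda)$ for which $\tilde\lambda\in N_k$ and $\theta_t$ ends a $\tilde\lambda$-path on $[t-k,t]$ with $\|\theta_s\|\le\bar R_s$ throughout. The update has a closed graph jointly in the prediction and the static parameters. So the sets $S_t(k)$ are compact, and they decrease in $k$.

By a diagonal argument, any point in their intersection ends a $\lambda$-path on $(-\infty,t]$ that is bounded by $\bar R_s$. Such a path satisfies (A.9). Hence, almost surely,
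$$
\bigcap_kS_t(k)=\{(\theta_t^\star(\lambda),\lambda)\}. \tag{A.10}
$$

Let $m_t(k)$ be the maximum of $\ell(y_t|\theta,\tilde\psi)$ over $S_t(k)$. It is measurable on the completed probability space by the projection theorem, and it is stationary and ergodic in $t$. By (A.10), Assumption 6 and monotone convergence, $\mathbb Em_0(k)\downarrow\mathcal L(\lambda)$. By construction and the ergodic theorem,
$$
\sup_{N_k}\mathcal L\le\mathbb Em_0(k),\qquad\limsup_{T\to\infty}\,\sup_{N_k}\mathcal L_T\le\mathbb Em_0(k)\quad\text{almost surely}.
$$
The first inequality shows that $\mathcal L$ is upper semicontinuous, so it has a maximizer $\lambda^\star$. The second, with a finite cover, gives $\limsup_T\sup_F\mathcal L_T\le\max_F\mathcal L$ for every compact $F\subseteq\Lambda$.

If $\mathcal L(\lambda^\star)=-\infty$, every parameter is a maximizer. Otherwise, Theorem 2 and the logarithmic moment in Assumption 6 give
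$$
\ell(y_t|\theta_t(\lambda^\star),\psi^\star)-\ell(y_t|\theta^\star_t(\lambda^\star),\psi^\star)\to0,
$$
so that $\mathcal L_T(\lambda^\star)\to\mathcal L(\lambda^\star)$. Take $F$ to be the set of points at distance at least $1/j$ from the maximizers. Then $\max_F\mathcal L<\mathcal L(\lambda^\star)$, and $\hat\lambda_T\notin F$ eventually. This proves consistency. For (7), apply (A.10) at $\lambda^\star$ and repeat the ergodic argument with $\min\{1,\|\theta-\theta^\star_t(\lambda^\star)\|\}$ in place of $\ell$.

For Corollary 2, Theorem 1(b) gives Assumption 5, and the true path is $\theta_t^\star(\lambda_0)$. The difference $\mathcal L(\lambda_0)-\mathcal L(\lambda)$ is the expected Kullback-Leibler divergence between the two predictive densities. This identifies the maximizers.

In the location case, a maximizer $\lambda$ therefore has $\psi=\psi_0$ and $\theta_t^\star(\lambda)=\theta_t$. The step $u-x$ depends only on $e=y-x$, and by (3) it is unique except at countably many $e$. Denote it by $s_\eta(e)$. The residual $y_t-\theta_t$ is independent of $\theta_t$ and has a positive density. Thus
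$$
\omega+\phi x+\phi s_\eta(e)=\omega_0+\phi_0x+\phi_0s_{\eta_0}(e)
$$
for $\pi$-almost every $x$ and almost every $e$. Since $\pi$ has no atoms, $\phi=\phi_0$, and $s_\eta-s_{\eta_0}$ is constant almost everywhere. Both steps tend to zero as $e$ approaches a global mode of the density. So the constant is zero and $\omega=\omega_0$. The common step is nonzero on a set of positive measure, where (A.1) gives $\eta=\eta_0$. ∎

### A.8 Proposition 2: Volume contraction

Take a norm in which $\Phi$ is a contraction. Every sufficiently large ball $I$ around $\mu$ is invariant. For fixed data, $\theta_0\mapsto\theta_n$ is injective and continuously differentiable. Its inverse is given by
$$
z_n=z,\qquad v_t=\Phi^{-1}(z_{t+1}-\omega),\qquad z_t=v_t-H\nabla(y_t|v_t).
$$
Changing variables from $x=\theta_0$ to $z=\theta_n$ gives
$$
\int_I\mathbb E_x\big[|\det(\partial\theta_n/\partial\theta_0')|e^{G_n}\big]dx\le\int_I\int\prod_{t<n}p(y_t|v_t)\,d\nu^n\,dz=\operatorname{vol}(I),
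$$
where the inner integral equals one as in Lemma 2. Divide by $n^2$ and sum over $n$. ∎

### A.9 Proposition 3: Failure in two dimensions

Here $|\cdot|$ is the Euclidean norm. For $j=1,2,3$, let
$$
k_j=\big(\cos\tfrac{2\pi j}3,\ \sin\tfrac{2\pi j}3\big)',\qquad J_j(h)=I_2+(h-1)k_jk_j'.
$$
Indices $j$ are drawn independently and uniformly. Put $\delta=1/100$. We build an update that rarely contracts strongly and usually expands slightly, with expansion dominating.

*Step 1: the cost of a contraction.* Let $N$ be the set of nonzero vectors within $3^\circ$ of one of the lines $k_j^\perp$. The matrix $J_j(\delta)$ multiplies the tangent of the angle to $k_j^\perp$ by $\delta$. As $\delta\tan63^\circ<\tan3^\circ$, each $J_j(\delta)$ maps $N$ into itself. Every nonzero vector is within $30^\circ$ of one of the lines, so it enters $N$ with probability at least $1/3$ at each step.

For a unit vector $v\in N$ at angle $\beta$ from the nearest line,
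$$
\prod_j|J_j(\delta)v|\ge\cos\beta\cos(60^\circ+\beta)\cos(60^\circ-\beta)=\tfrac14\cos3\beta.
$$
Hence $\mathbb E\log|J_j(\delta)v|\ge\frac13\log(\frac14\cos9^\circ)>-0.47$. The expected number of steps outside $N$ is at most three, and each multiplies length by at least $\delta$. If $\Pi_n$ is a product of $n$ independent matrices $J_j(\delta)$, then
$$
\mathbb E\log|\Pi_nv|\ge-0.47n+3\log\delta
$$
for every unit vector $v$. Fix $n$ such that the right side is at least $-0.48n$, and define
$$
W(v)=\frac1n\sum_{i=0}^{n-1}\mathbb E\log|\Pi_iv|.
$$
This function is smooth away from zero and satisfies $W(cv)=W(v)+\log c$ for $c>0$. By telescoping,
$$
\mathbb EW(J_j(\delta)v)-W(v)\ge-0.48 .
$$

*Step 2: expansion dominates.* We have $\mathbb Ek_jk_j'=I_2/2$ and $v'\partial W(v)/\partial v=1$. Thus, uniformly in $v\neq0$,
$$
\mathbb EW(J_j(1+\zeta)v)-W(v)=\zeta/2+O(\zeta^2).
$$
Let $h$ equal $\delta$ with probability $q$ and $1+\zeta$ otherwise, independently of $j$. Take $\zeta=q(1-\delta)/(1-q)$, so that $\mathbb Eh=1$. Then
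$$
\mathbb EW(J_j(h)v)-W(v)\ge(0.495-0.48)q-O(q^2). \tag{A.11}
$$
Fix a small $q>0$ for which the right side is positive.

*Step 3: the model.* Let $h(\cdot)$ be $1$-periodic, equal to $\delta$ on $[0,q)$ and to $1+\zeta$ on $[q,1)$. Define
$$
\mathcal R(e)=\int_0^eh(|x|)\,dx,\qquad\Gamma(r)=\int_0^r\big(\mathcal R^{-1}(x)-x\big)\,dx.
$$
The derivative $\Gamma'$ is continuous, bounded and odd. On $[0,\infty)$ it is periodic, and positive except at the integers. So $e^{-\Gamma/\eta}$ is proportional to a symmetric unimodal density.

Let $\epsilon_t$ be independent draws from this density, and let $\omega=0$. The observation is $y_t=(j_t,w_t)$, where $w_t=k_{j_t}'\theta_t+\epsilon_t$. The score is bounded. The penalized objective is strictly concave because $r+\Gamma'(r)=\mathcal R^{-1}(r)$ is strictly increasing. For every $\eta$, the update is
$$
u=x+k_j\big(e-\mathcal R(e)\big),\qquad e=w-k_j'x.
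$$
Both coordinates of $k_2$ are negative, and $e-\mathcal R(e)$ takes both signs. Hence Assumption 2 holds.

*Step 4: paths do not merge.* The difference $d_t=\tilde\theta_t-\theta_t$ satisfies
$$
d_{t+1}=\phi\,J_{j_t}(\bar h_t)\,d_t,
$$
where $\bar h_t\in[\delta,1+\zeta]$ is the average of $h(|\cdot|)$ between $\epsilon_t$ and $\epsilon_t-k_{j_t}'d_t$. If these points coincide, take $\bar h_t=h(|\epsilon_t|)$. In particular, $d_t$ never vanishes, and the increments of $W(d_t)$ are bounded.

On each unit interval, the error density varies by a factor $e^{O(1/\eta)}$. Hence $\Pr(h(|\epsilon_t|)=\delta)\to q$ as $\eta\to\infty$. Also, $\Pr(\bar h_t\ne h(|\epsilon_t|)\mid d_t)\to0$ as $d_t\to0$. By (A.11), we can choose $\eta$ large, $\phi$ close to one, and $c,r>0$ such that
$$
\mathbb E[W(d_{t+1})-W(d_t)\mid d_0,\dots,d_t]\ge c\qquad\text{whenever }|d_t|\le r.
$$
On the event $\{d_t\to0\}$, the strong law for bounded martingale differences then gives $W(d_t)\to+\infty$ almost surely. But $W(d_t)=\log|d_t|+O(1)\to-\infty$ on that event. It therefore has probability zero. ∎

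### A.10 Proposition 4: Two traps

Let $b=(1-\phi)^{-3/4}$, and suppose that all observations lie in $[b,b+1]$.

At the prediction $b-1$, the residual lies in $[1,2]$. By the proof of Proposition 1(a) and compactness, every update step is at least some $s_0>0$ that does not depend on $\phi$. For $\phi$ close to one, $\phi s_0\ge(1-\phi)^{1/4}=(1-\phi)b$. The next prediction is then at least $b-1$.

At the prediction $b/2$, the residual after updating is at least $b/2-\eta L\ge b/4$. By (A.1), the step is at most $4\eta(\xi+1)/b$. For $\phi$ close to one, this is below $(1-\phi)b/2$. The next prediction is then at most $b/2$.

By Lemma 1, both $[b-1,\infty)$ and $(-\infty,b/2]$ are invariant. Paths started in these two sets remain at least $b/2-1>0$ apart. ∎
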